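\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage{amsthm}

\def\R{\mathbf{R}}
\def\Z{\mathbf{Z}}
\def\1{\mathbf{1}}
\def\e{\mathbf{e}}
\def\ep{\epsilon}
\def\de{\delta}
\newcommand{\la}{\lambda}
\newcommand{\al}{\alpha}
\newcommand{\ka}{\kappa}
\DeclareMathOperator{\spn}{sp}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\Res}{Res}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}

\begin{document}
\title{Cycles and chaos in the multi-layer\\ mean field game model of corruption}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kolokoltsov and Malafeyev asked whether the dynamic solutions of their mean field game of corruption
approach its stationary solutions. They also proposed a multi-layer version, with promotions and with
wages increasing in rank. We show that for the multi-layer game the answer is negative on
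nonempty open sets of parameters with arbitrarily weak interaction. With many levels, the stationary
solution can be unique, strict and globally stable under its own control, while every dynamic solution
starting outside a set of arbitrarily small measure keeps oscillating, with small amplitude,
until the horizon is near. Two levels suffice for chaotic solutions of small amplitude, and for
cycles in which the corrupt fraction swings between almost $0$ and almost $1$.
The case of one level is not settled here.
\end{abstract}

\section{Introduction}

Game-theoretic models of corruption often draw their conclusions from stationary equilibria.
In the mean field game of Kolokoltsov and Malafeyev \cite{KM17}, an agent is honest, corrupt or dismissed.
She chooses rationally between honesty and corruption, while corrupt peers may infect her and honest
peers help to detect her. The stationary problem is solved there explicitly, and a stationary solution is regarded as
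practically relevant if it is stable under the kinetic equation with the control frozen.
In their closing discussion the authors ask whether the solutions of the dynamic game
approach the stationary ones. They also propose a \emph{multi-layer model}, in which agents climb a bureaucratic
staircase with increasing legal and illegal incomes and fall to the bottom when detected.
For a related model, dynamic solutions having a stationary solution as a turnpike were
constructed in \cite{KM18}; see also the book \cite{KM19}. Mixed stationary solutions of a simplified model were computed
in \cite{Neu}, and a model with a continuous hierarchy is studied in \cite{KKG}.

The same question is central to the general theory of mean field games. Convergence to a stationary solution
is known under monotonicity \cite{CLLP}, \cite{GMS}, and under mild non-monotonicity or small interaction
\cite{CP}, \cite{CCDE}. There are local results near stable stationary solutions \cite{CDB}.
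For discounted potential games all limit points of equilibria are stationary, so that uniqueness of the stationary solution
implies convergence \cite{Hof}. In the opposite direction, oscillating or non-convergent solutions of non-monotone
games were found in \cite{YMMS}, \cite{Cir}, \cite{Mas}. In economics, coordination games with
forward-looking agents who revise their actions at Poisson times were studied in \cite{MM}, chaotic optimal paths
under heavy discounting in \cite{BM}, and cycles of corruption, by a different mechanism, in \cite{BD}.

Here we answer the question of \cite{KM17} negatively for the multi-layer model.
The main result concerns \emph{all} dynamic solutions. There are hierarchies with many levels whose
stationary solution is unique, strict and globally stable in the sense of \cite{KM17}, and yet,
from all initial distributions outside a set of arbitrarily small measure, no solution of the dynamic game approaches it,
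whatever the terminal payoff. Thus the stationary analysis can give an unambiguous prediction that fails
for every equilibrium from most initial states. We do not know of an earlier result of this kind.
We then show that two levels are enough for a family of solutions coded by
arbitrary binary sequences, and for cycles involving almost the whole population.
Each result holds on a nonempty open set of parameters. These sets are small, and so is the amplitude of the
oscillations in the first two results.

The proofs adapt three classical ideas. The first is averaging for a weakly damped oscillator, and the second is the energy balance of
Pontryagin and Melnikov; see \cite{GH} for both. The third is Shilnikov's mechanism of chaos near an orbit
homoclinic to a focus \cite{Shi}, \cite{FS}, which we use in the form of pulses interacting through oscillating tails \cite{EMS}.

Sections \ref{secmodel} and \ref{secres} describe the model and state the results, and Section \ref{secdisc}
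discusses their meaning and their limits. Section \ref{secweak} prepares the proofs, which occupy the last three sections.

\section{The model and the objectives of analysis}
\label{secmodel}

The multi-layer model is only sketched in \cite{KM17}. We complete it by keeping the
interaction terms of the original model, by letting promotion preserve an agent's behavior, and by allowing the
rate of promotion to depend on the level.

There are $L$ levels. An agent is in the reserved state $R$, or is honest ($H_i$) or corrupt ($C_i$) at a level
$i=1,\dots,L$. The distribution of agents is a row vector $x$. We put $x_H=\sum_i x_{H_i}$,
$x_C=\sum_i x_{C_i}$ and $m_i=x_{H_i}+x_{C_i}$. The control $u_i\in[0,1]$ is the fraction of agents at level $i$ who wish to
be corrupt. Let $A(u,x)$ be the generator with the rates
\[
\begin{aligned}
& R\to H_1:\ r, && H_i\to H_{i+1} \text{ and } C_i\to C_{i+1}:\ v_i \quad (i<L),\\
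& H_i\to C_i:\ \la u_i+q_{inf}x_C, \quad && C_i\to H_i:\ \la(1-u_i), \qquad C_i\to R:\ b+q_{soc}x_H.
\end{aligned}
\]
The column $w(x)$ of payoffs per unit of time has the entries $w_R$, $w_H^i$ and $w_C^i-(b+q_{soc}x_H)f$,
where $f$ is the fine. The discount rate is $\de$. We assume that
\begin{equation}
\label{eqassum}
\begin{gathered}
\la,r,b,v_i>0,\qquad f,q_{soc},q_{inf},\de\ge 0,\\
0\le w_R<w_H^1<\dots<w_H^L,\qquad w_C^1<\dots<w_C^L,\qquad w_H^i<w_C^i.
\end{gathered}
\end{equation}

For a column $g$ put $D_i=g(C_i)-g(H_i)$ and $\spn g=\max g-\min g$. A \emph{solution} of the dynamic game is a triple
$(x,g,u)$, with $u$ measurable, that satisfies the kinetic and payoff equations
\begin{equation}
\label{eqdyn}
\dot x=xA(u,x),\qquad -\dot g+\de g=w(x)+A(u,x)g
\end{equation}
and the optimality condition
\begin{equation}
\label{eqopt}
u_i=1 \text{ when } D_i>0,\qquad u_i=0 \text{ when } D_i<0.
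\end{equation}
Under \eqref{eqopt} the payoff equation is the HJB equation of an individual agent. For $L=1$ and $\de=0$
this is the consistency problem of \cite{KM17}, with mixing allowed at ties. (The separate controls of honest and corrupt
agents used there add nothing: every net flow they produce at a tie is produced by some $u_i\in[0,1]$.)
A solution on $[0,T]$ exists for any given $x(0)$ and $g(T)$. To see this, replace \eqref{eqopt} by a continuous rule,
apply Schauder's theorem and pass to a weak limit in $u$.

A solution is \emph{eternal} if it is defined on $\R$ and $\spn g$ is bounded. Its restrictions to the intervals $[0,T]$
then have terminal payoffs of uniformly bounded span. An eternal solution is \emph{stationary} if $x$, $u$ and the differences
between the entries of $g$ are constant, and \emph{periodic} if they are periodic.
A stationary solution $(x^*,u^*)$ is \emph{strict} if all $D_i\ne0$. It is \emph{globally stable} if
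$x^*$ attracts, exponentially fast, all trajectories of $\dot x=xA(u^*,x)$. This is the global form of the stability used in \cite{KM17}.

Our objective is to find out whether the stationary solutions describe the behavior of solutions over long horizons.

\section{Results}
\label{secres}

By an \emph{open set of games} we mean a nonempty, relatively open subset of the set of parameters satisfying
\eqref{eqassum}. Each open set below contains undiscounted games, as well as games in which $\de$, $f$ and $q_{inf}$ are all positive.

\begin{theorem}
\label{thall}
There is a number of levels $L$ with the following property. For every $\eta>0$ there are an open set
of $L$-level games with $q_{soc},q_{inf}<\eta$, a set $\mathcal X$ of distributions of normalized Lebesgue measure
greater than $1-\eta$, a level $p$ and constants $c,\ell,t_1>0$ such that the following holds in each of these games.

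(i) There is exactly one stationary solution $(x^*,u^*)$. It is strict and globally stable.

(ii) For every $M$ there is $t_M$ such that every solution on any interval $[0,T]$ with $x(0)\in\mathcal X$ and
$\spn g(T)\le M$ satisfies
\[
|x(t)-x^*|\ge c\quad\text{for all } t\in[t_1,T-t_M].
\]
Moreover, on every subinterval of $[t_1,T-t_M]$ of length $\ell$, the fraction $x_H$ varies by at least $c$ and
$D_p$ takes both signs.
\end{theorem}

\begin{remark}
When $\de>0$, an equilibrium of the infinite-horizon game has bounded $g$, so (ii) applies to it
for every $T$. No such equilibrium starting in $\mathcal X$ converges.
\end{remark}

The other two results concern the smallest possible hierarchy.

\begin{theorem}
\label{thchaos}
For every $\eta>0$ there are an open set of two-level games with $q_{soc},q_{inf}<\eta$ and disjoint compact intervals
$I_0,I_1\subset(0,\infty)$ with the following property. For each of these games and each sequence $\sigma\in\{0,1\}^{\Z}$
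there is an eternal solution in which $u_2\equiv1$ and $u_1$ is the indicator of a union of disjoint intervals
$[t_j,t_j']$, $j\in\Z$, with lengths bounded below and with
\[
t_{j+1}-t_j\in I_{\sigma_j}\quad\text{for all } j.
\]
Along all these solutions $x$ stays within $\eta$ of a strict and globally stable stationary solution.
\end{theorem}

Thus the junior level goes through episodes of corruption, and the pauses between them can be
short or long in any prescribed order.

\begin{theorem}
\label{thcycle}
Let $\la_0,r_0,\eta>0$ and $\la_0\ne r_0$. There is an open set of two-level games with
$|\la-\la_0|,|r-r_0|,q_{soc},q_{inf}<\eta$, each of which has a periodic solution with controls in $\{0,1\}$ and with
\[
\min_t x_C(t)<\eta,\qquad \max_t x_C(t)>1-\eta.
\]
\end{theorem}

\begin{remark}
These results do not conflict with the turnpike theorems for small interaction in \cite{CP}, \cite{CCDE}, where
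the cost of control is uniformly convex. Here switching is free, and in our examples the wages are within $O(q_{soc})$ of making the
agents at one level indifferent.
\end{remark}

\section{Discussion}
\label{secdisc}

Deferred pay is a classical remedy for corruption, since it gives an official more to lose \cite{BS}.
It is also what drives our examples. With increasing wages the loss upon detection grows with rank, so that
different levels care to different degrees about the same social norm.

In Theorem \ref{thall} most agents run through a long junior career, turn corrupt at its end, are dismissed and start again.
A group dismissed together returns together, so the junior ranks carry weakly damped waves.
A few agents reach the senior ranks. They have so much to lose that they time their corruption by the
strength of the social norm, choosing the moments when it is weakest. They are therefore dismissed in phase with the wave,
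and they sustain it. Freezing the control removes this feedback, which is why the test of stability does not detect it.

In Theorems \ref{thchaos} and \ref{thcycle} two lags are balanced. Dismissed agents weaken the norm for some time after
their offence, and corrupt juniors carry their behavior for some time into a position where it is more costly.
These lags give the two terms of opposite sign in \eqref{eqnu} and \eqref{eqmel}. The second term is proportional to the wage premium of the upper level.

Several questions remain open. We do not decide whether all solutions of the one-level model approach stationary ones;
the mechanisms above are absent there. The number of levels in Theorem \ref{thall} is large and has not been
optimized, and we do not know whether the conclusion of that theorem can hold with oscillations of large amplitude.
Finally, we work with the mean field limit only. It would be interesting to know whether the equilibria of a large finite population
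spend more of their time near the stationary solution or in the oscillating regime.

\section{Preliminaries: weak interaction}
\label{secweak}

We write $\1$ for the column of ones, and $\1_{C_i}$, $\1_i$ and $h$ for the indicators of the state $C_i$,
of the level $i$ and of the set of honest states.

\begin{lemma}
\label{lemmix}
Let $u(\cdot)$ and $x(\cdot)$ be arbitrary measurable functions, and let $\Pi(t,t')$ be the transition matrices of the
chain with generator $A(u(t),x(t))$. Then
\[
\spn(\Pi(t,t')\phi)\le Ce^{-c(t'-t)}\spn\phi,\qquad |y\Pi(t,t')|\le Ce^{-c(t'-t)}|y|
\]
for all columns $\phi$ and all rows $y$ with zero sum. The constants are uniform as long as all rates are bounded and
$\la,r,v_1,\dots,v_{L-1}$ stay away from zero.
\end{lemma}

\begin{proof}
Realize the voluntary switches by a Poisson clock of rate $\la$, at each ring of which an agent at level $i$ is placed in
$C_i$ with probability $u_i$ and in $H_i$ otherwise. Two agents who share this clock and its outcomes meet within unit
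time with probability bounded below: it suffices that both climb undetected to level $L$ and that the clock then rings.
\end{proof}

If $x,x'$ solve the kinetic equation with the same control, then $y=x-x'$ satisfies
$\dot y=yA(u,x)+O((q_{soc}+q_{inf})|y|)$. For weak interaction, Lemma \ref{lemmix} and Gronwall's inequality
show that $y$ decays exponentially. In particular, every stationary solution is then globally stable.
It also follows that a control $u$ prescribed on $\R$ determines a unique solution $(x,g)$ of \eqref{eqdyn} on $\R$ with bounded
$\spn g$, where $g$ is taken modulo multiples of $\1$. We call it the \emph{response} to $u$. It is periodic if $u$ is.
By the exponential decay it depends continuously, uniformly on compact sets, on $u\in L^1_{loc}$.

All our examples are built in the same way. Fix the rates $\la,b,r,v_i$, numbers $0<w^1<\dots<w^L$, a level $p$,
a control $\bar u\in\{0,1\}^L$ with $\bar u_p=0$, and a column $\omega$. Let $\bar A$ be the generator with
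control $\bar u$ and no interaction, and let $\bar x$ be its invariant distribution. Put
\begin{equation}
\label{eqK}
K_1=\frac{w^L}{r},\qquad K_{i+1}=K_i+\frac{w^L-w^i}{v_i},\qquad k=\sum_iK_i\1_{C_i}.
\end{equation}
The number $K_i$ will be the loss upon detection at level $i$. Define $g^0$ by
\[
g^0(R)=0,\quad g^0(C_i)=K_i,\quad g^0(H_p)=K_p,\quad g^0(H_i)=K_i-\rho(2\bar u_i-1)\ \ (i\ne p),
\]
and let $w^0=(1+w^L)\1-\bar Ag^0$. For $\rho=0$ the entries of $w^0$ at $R$, $H_i$ and $C_i$ are $1$, $1+w^i$ and $1+w^i+bK_i$.
They satisfy the inequalities in \eqref{eqassum} strictly. Fix $\rho>0$ so small that this remains true.

For small $s>0$, let $\mathcal P_s$ be the open set of games whose parameters are at distance less than $s^2$ from the following:
the chosen rates, the wages $w^0+s\omega$, $q_{soc}=s$ and $q_{inf}=f=\de=0$. The number $s$ is always chosen last.
Let $\e$ be the row with entry $1$ at $C_p$, entry $-1$ at $H_p$ and zeros elsewhere. Put
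\[
\gamma=(g-g^0)/s,\qquad d=\e\gamma=D_p/s,\qquad U=u_pm_p.
\]

\begin{lemma}
\label{lemred}
Let $s$ be small and consider a game in $\mathcal P_s$. Take either a solution on $[0,T]$ with $\spn g(T)\le M$,
or the response to a control with $u_i=\bar u_i$ for $i\ne p$. In the first case restrict time to $[0,T']$, where
$T-T'$ is large enough depending on $M$ and $s$. Then $\spn\gamma\le C$. For $i\ne p$ we have
$u_i=\bar u_i$, and $D_i$ is nonzero and has the sign required by \eqref{eqopt}. Moreover,
\begin{equation}
\label{eqlim}
\begin{aligned}
\dot x&=x\bar A+\la U\e+O(s),\\
-\dot\gamma&=\bar A\gamma+\la u_pd\,\1_p+\omega-x_Hk+O(s)\quad\text{modulo }\1.
\end{aligned}
\end{equation}
The constants depend only on the data fixed before $s$.
\end{lemma}

\begin{proof}
We have $A(u,x)g=A(0,x)g+\la\sum_iu_iD_i\1_i$. For a solution $u_iD_i=D_i^+$, and the same identity holds for the pair
$(\bar u,g^0)$. The difference quotients of $D\mapsto D^+$ lie in $[0,1]$, so
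\[
A(u,x)g-A(\bar u,x)g^0=A(\tilde u,x)(g-g^0)
\]
for some control $\tilde u$. If $u_i=\bar u_i$ for $i\neq p$, this holds with $\tilde u=u$, because $\e g^0=0$. Next,
\[
w(x)+A(\bar u,x)g^0-\de g^0=(1+w^L)\1+s(\omega-x_Hk)+O(s^2).
\]
Hence $-\dot\gamma+\de\gamma=A(\tilde u,x)\gamma+\omega-x_Hk+O(s)$ modulo $\1$. By Lemma \ref{lemmix},
$\spn\gamma(t)\le C+Ce^{-c(T-t)}\spn\gamma(T)$, which gives the bound in both cases. Therefore
$D_i=\rho(2\bar u_i-1)+O(s)$ for $i\ne p$, and the remaining claims follow.
\end{proof}

In particular, such a response is an eternal solution as soon as $u_p$ agrees with the sign of $d$.

In the next two sections $\la=1$ and
\begin{equation}
\label{eqomega}
\omega=\bar x_Hk+\theta\bar A\1_{C_p}
\end{equation}
with some $\theta>0$. Introduce the kernels
\[
F(t)=-\e\exp(t\bar A)h,\qquad B(t)=\e\exp(t\bar A)k,\qquad N(t)=\e\exp(t\bar A)\1_p
\]
for $t\ge0$, extended by zero to $t<0$, and put $J(t)=\int_0^\infty B(\tau)F(t+\tau)\,d\tau$ for $t\in\R$.
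All four decay exponentially. Variation of constants for $\gamma+\theta\1_{C_p}$ in \eqref{eqlim} gives
\begin{equation}
\label{eqdfin}
d(t)=-\theta+\int_0^{T'-t}\big[B(\tau)(\bar x_H-x_H)(t+\tau)+N(\tau)(u_pd)(t+\tau)\big]d\tau+O(s+e^{-c(T'-t)})
\end{equation}
for any $c$ smaller than the spectral gap of $\bar A$. On the whole line $\bar x_H-x_H=F*U+O(s)$, so that
\begin{equation}
\label{eqdline}
d(t)=-\theta+(J*U)(t)+\int_0^\infty N(\tau)(u_pd)(t+\tau)\,d\tau+O(s).
\end{equation}
Here the derivative of the error term is also $O(s)$, since this term is a sum of convolutions of $O(s)$ functions with integrable kernels of bounded variation.
The response to $\bar u$ has $d=-\theta+O(s)<0$. It is therefore a strict stationary solution, with $x^*=\bar x+O(s)$.

We shall also use the Poincar\'e--Miranda theorem on a finite or countable product of compact intervals:
continuous functions $\Psi_j$ have a common zero if each $\Psi_j$ is positive on one of the two faces where the $j$th
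coordinate is extreme and negative on the other. This follows from Schauder's theorem, applied to the map that sends
$y_j$ to the point of the $j$th interval nearest to $y_j\pm\Psi_j(y)$, with the signs chosen to point inwards.

\section{Proof of Theorem \ref{thall}}

\emph{Step 1. The hierarchy.} Let $n$ be even, $p=n-1$, $L=p+n/2$ and $\la=b=r=1$. Let all $v_i$ equal $1$, except that
$v_{n-2}=\ep$ and $v_p=v\ge1$. Let $\bar u_i=1$ for $i=n-2$ and $i=L$, and $\bar u_i=0$ otherwise. Take $w^i=i/(L-n+2)$.
We shall choose $n$ large, then $v$ large, then $\ep$ small and finally $s$ small.
By \eqref{eqK}, $\ep k\to\sum_{i\ge p}\1_{C_i}$ as $\ep\to0$. We define $\ep B$ and $\ep J$ at $\ep=0$ by this limit.

At $\ep=0$ the only recurrent class of $\bar A$ is the cycle
\[
R\to H_1\to\dots\to H_{n-2}\to C_{n-2}\to R,
\]
which has $n$ states and unit rates. Its eigenvalues are
\[
\zeta_j=e^{2\pi ij/n}-1=-\al_j+i\Omega_j,\qquad -n/2<j\le n/2,
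\]
and $\al_j\ge 8j^2/n^2$. The transitions among the other states form an acyclic graph, so the other eigenvalues are real and at most $-1$.
For small $\ep$, let $\zeta=-\al+i\Omega$ be the simple eigenvalue of $\bar A$ near $\zeta_1$. Let $\varphi$ and $\psi$ be its
right and left eigenvectors, normalized by $\varphi(R)=1=\psi\varphi$. Put
\[
\mu=-2(\psi h)\int_0^\infty\ep B(\tau)e^{\zeta\tau}d\tau,\qquad a=\mu\,\e\varphi,\qquad G=\frac4{n\al},
\]
\[
J^\sharp(t)=\ep J(t)-\re(ae^{\zeta t})\1_{t>0}.
\]
Thus $J^\sharp$ is what remains of the kernel after its slowest mode is removed.

\emph{Step 2. The slowest mode dominates.} We claim that, for $n$ large enough, all $v\ge1$ and $\ep=0$,
\begin{equation}
\label{eqconst}
\|J^\sharp\|_{L^1}<0.15\,G,\quad \Big|\int J^\sharp\Big|<\frac{G}{10^3},\quad \Big|\frac{na}4-1\Big|<\frac1{10^3},
\quad \frac{2\pi\al}{\Omega}<\frac1{10^3},\quad \max|\varphi|<2.
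\end{equation}
In this step $\ep=0$, and limits as $n\to\infty$ are uniform in $v$. Since $\al\sim2\pi^2/n^2$ and $\Omega\sim2\pi/n$, the fourth inequality is clear,
and $G$ is of order $n$.

From any state the chain reaches $R$ in at most $n$ jumps, each of rate at least $1$. So the hitting time $\tau_R$ satisfies
$\mathbf E\tau_R\le n$ and $\mathbf Ee^{\al\tau_R}\le(1-\al)^{-n}\to1$. The entries of $\varphi$ are the expectations
$\mathbf Ee^{-\zeta\tau_R}$, which gives the last inequality.

The function $\beta=\ep B$ is the density of $\tau_R$ starting from $C_p$ minus its density starting from $H_p$. Hence
\[
\int\beta=0,\qquad\|\beta\|_{L^1}\le2,\qquad\int\tau|\beta(\tau)|\,d\tau\le2n,\qquad \e\varphi=\int\beta(\tau) e^{-\zeta\tau}d\tau.
\]
Starting from $H_p$, we have $\tau_R/n\to1/2$ in probability. An agent starting from $C_p$ is detected at rate $1$ and turns honest at
rate $1$ until she reaches the top. For her, $\tau_R/n$ converges in law to $0$ or $1/2$ with equal probabilities. So, for fixed $j$,
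\begin{equation}
\label{eqbeta}
\beta_j:=\int\beta(\tau)e^{-i\Omega_j\tau}d\tau\to\frac{1-(-1)^j}2,\qquad\text{and}\qquad\int\beta(\tau)e^{\pm\zeta\tau}d\tau\to1.
\end{equation}
Put $\chi_j=1+e^{2\pi ij/n}$. The vector $\psi$ is a Fourier mode of the cycle, and $-\psi h=\psi(R)+\psi(C_{n-2})=\chi_1/n$.
Thus $na/4\to1$, which is the third inequality. Since $\int\ep J=\int\beta\int F=0$, we have $|\int J^\sharp|\le|a/\zeta|=O(1)$,
which gives the second.

For the first inequality, write $E_j(t)=e^{\zeta_jt}\1_{t>0}$. An agent starting from $R$ is outside the honest states at time $t$ with probability
$\Theta(t)=n^{-1}\sum_j\chi_jE_j(t)$, and $F=\beta+\Theta*\beta$. Therefore
\[
\ep J=\Gamma+\Gamma*\Theta,\qquad \Gamma(t)=\int\beta(\tau)\beta(t+\tau)\,d\tau,
\]
where $\|\Gamma\|_{L^1}\le4$, $\int|t\Gamma(t)|\,dt\le8n$ and $\int\Gamma(t)e^{-i\Omega_jt}dt=|\beta_j|^2$.
The function $|E_j|$ has total variation at most $2$, so $\|E_j(\cdot-\tau)-e^{-i\Omega_j\tau}E_j\|_{L^1}\le2|\tau|$.
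Together with $\|E_j\|_{L^1}=1/\al_j$, this gives
\[
\big\|\Gamma*E_j-|\beta_j|^2E_j\big\|_{L^1}\le\min(16n,\,n^2/j^2).
\]
Summing over $j$ and using $\beta_0=\chi_{n/2}=0$, we find that $\ep J$ differs by $O(\sqrt n)=o(G)$ in $L^1$ from
\[
\sum_{1\le j<n/2}\frac2n|\beta_j|^2\re(\chi_jE_j).
\]
The term $j=1$ differs from $\re(aE_1)$ by $o(G)$. The $L^1$ norm of the $j$th term, divided by $G$, is at most $C/j^2$.
By \eqref{eqbeta}, and since the mean of $|\cos|$ is $2/\pi$, this ratio tends to $2/(\pi j^2)$ for odd $j$ and to $0$ for even $j$. Hence
\[
\limsup_{n\to\infty}\frac{\|J^\sharp\|_{L^1}}G\le\frac2\pi\Big(\frac{\pi^2}8-1\Big)=0.1487\ldots,
\]
and \eqref{eqconst} is proved.

\emph{Step 3. The choice of parameters, and part (i).} Fix $n$ so large that \eqref{eqconst} holds and all eigenvalues
other than $0,\zeta,\bar\zeta$ have real part less than $-3\al$. This fixes $L$. For fixed $v$, perturbation theory of matrices shows that the
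kernels converge as $\ep\to0$, with uniform exponential bounds. So \eqref{eqconst} persists for small $\ep$, and
$|J^\sharp(t)|\le Ce^{-2\al t}$ for $t>0$. At $\ep=0$ we have $|N(t)|\le e^{-vt}$, so for small $\ep$
\begin{equation}
\label{eqN}
\int_0^\infty e^{\al\tau/2}|N(\tau)|\,d\tau\le 2/v.
\end{equation}
Let $\mathcal X=\{x:|x\varphi|\ge20/v\}$. Since $\varphi(R)=1$ and $\varphi(H_{n/2})$ is close to $-1$, the complement of
$\mathcal X$ lies in a slab of normalized measure at most $C_n/v$. Fix $v\ge10^4$ with $C_n/v<\eta$. Put
\[
\Phi=\frac{2\ep}{nv},\qquad\Lambda=\frac{\Phi G}2,
\]
and define $\theta$ in \eqref{eqomega} by $\ep\theta=0.02\Lambda$. Note that $\Lambda$ is of exact order $\ep$.
From now on constants may depend on $n$ and $v$, but not on $\ep$ unless this is indicated. We take $s$ so small that all
the terms $O(s)$ from Section \ref{secweak} are at most $\ep^2$.

Lemma \ref{lemred} applies to any stationary solution. Such a solution has $U\le m_p\le2\ep$, and $\int\ep J=o(1)$ as $\ep\to0$. So \eqref{eqdline} gives
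\[
\ep d=-0.02\Lambda+o(\ep)+\ep d^+\int N.
\]
By \eqref{eqN} this forces $d<0$. Hence $u=\bar u$, and the solution is the one found in Section \ref{secweak}. This proves (i).

\emph{Step 4. The transient.} Take a solution as in (ii), and let $T'$ be as in Lemma \ref{lemred}.
Redefine $U$ and $u_p$ to be zero after $T'$. Let $\tilde x$ solve $\dot{\tilde x}=\tilde x\bar A+U\e$ on $[0,\infty)$ with
$\tilde x(0)=x(0)$, so that $|x-\tilde x|\le\ep^2$ on $[0,T']$. The amplitude $z=\tilde x\varphi$ of the slowest mode satisfies
$\dot z=\zeta z+U\e\varphi$. Put
\[
t_0=\frac{\log(1/\ep)}{4\al},\qquad t_1=3t_0.
\]
We may assume that $T'>t_1$. From the equation
\begin{equation}
\label{eqmp}
\dot m_p=\ep m_{n-2}-vm_p-x_{C_p}+O(s)
\end{equation}
we get $U(t)\le e^{-vt}+2\ep$. Consequently $|\tilde x(t)-\bar x|\le C(e^{-\al t}+\ep)$ and, since $|\e\varphi|\le4$,
\begin{equation}
\label{eqz}
|z(t_1)|\ge e^{-\al t_1}\big(|z(0)|-8/v\big)-C\ep\ge\ep^{3/4}/v.
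\end{equation}
The mass of level $n-2$ under $\bar x$ tends to $2/n$ as $\ep\to0$, and $0\le x_{C_p}\le m_p$. So \eqref{eqmp} now shows that on $[t_0,T']$
the ratio $m_p/\Phi$ lies between $v/(v+1)-o(1)$ and $1+o(1)$. In particular it is within $0.001$ of $1$.

Put $Z=\mu z/\Lambda$. By \eqref{eqconst}, $|\mu|$ is bounded below, so \eqref{eqz} gives $|Z(t_1)|\ge1$. For $t\ge t_1$,
\begin{equation}
\label{eqZ}
|\dot Z-\zeta Z-2\al u_p|\le0.01\al.
\end{equation}
It follows that $|Z(t')|\le\max(|Z(t)|,3)$ whenever $t'\ge t\ge t_1$.

\emph{Step 5. The agents at level $p$ follow the wave.} Let
\[
y(t)=\int_0^\infty\ep B(\tau)(\bar x_H-\tilde x_H)(t+\tau)\,d\tau.
\]
Decompose $\tilde x$ into its free and forced parts, and put $U=0$ for negative times. By the definitions of $\mu$ and $J^\sharp$,
\[
y(t)=\re(\mu z(t))+(J^\sharp*U)(t)+O(e^{-2\al t}).
\]
Let $t\ge t_1$. The last term is $O(\ep^{3/2})$, and so is the contribution of the times before $t_0$ to the convolution.
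After $t_0$ we have $|U-\Phi/2|\le0.501\Phi$. The first two inequalities in \eqref{eqconst} therefore give
\begin{equation}
\label{eqy}
|y(t)/\Lambda-\re Z(t)|\le0.16\qquad(t\ge t_1).
\end{equation}
Since $u_pd=d^+$, formula \eqref{eqdfin} reads
\[
\Big|\ep d(t)+0.02\Lambda-y(t)-\int_0^{T'-t}N(\tau)\,\ep d^+(t+\tau)\,d\tau\Big|\le \varrho(t):=C\ep^2+C_\ep e^{-\al(T'-t)/2}.
\]
Fix $t\ge t_1$ and let $S=\sup_{t'\ge t}|y(t')|\le(\max(|Z(t)|,3)+0.16)\Lambda$. Iterating the last estimate and using \eqref{eqN},
we obtain $\ep d^+\le2(S+\varrho)$ on $[t,T']$. So the integral is at most $4(S+\varrho(t))/v$ in absolute value.
Choose $T''$, with $T'-T''$ depending only on the parameters, so that $\varrho\le C\ep^2$ up to time $T''$. Then
\begin{equation}
\label{eqfollow}
|\ep d(t)/\Lambda-\re Z(t)|\le0.19+0.001|Z(t)|\qquad(t_1\le t\le T'').
\end{equation}

\emph{Step 6. The wave cannot die out.} Let $\ell_0=2\pi/\Omega$, so that $\al\ell_0<0.001$, and let $[t,t+\ell_0]\subset[t_1,T'']$.
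By \eqref{eqZ},
\begin{equation}
\label{eqrot}
|Z(t+\tau)-e^{i\Omega\tau}Z(t)|\le0.001(|Z(t)|+2.01)\qquad(0\le\tau\le\ell_0).
\end{equation}
If $|Z(t)|\ge0.41$, this gives $|Z(t+\ell_0)|\ge0.4$. Suppose that $0.4\le|Z(t)|\le0.41$, and put $\phi(\tau)=\Omega\tau+\arg Z(t)$.
By \eqref{eqfollow} and \eqref{eqrot}, $d(t+\tau)$ has the sign of $\cos\phi(\tau)$ whenever $|\cos\phi(\tau)|\ge1/2$. Hence
\[
\frac1{\ell_0}\int_0^{\ell_0}2u_p\cos\phi\,d\tau=\frac1{\ell_0}\int_0^{\ell_0}(2u_p-1)\cos\phi\,d\tau
\ge\frac2\pi(\sqrt3-1)>0.466.
\]
Solving \eqref{eqZ} and projecting on the direction of $Z(t)$, we get
\[
|Z(t+\ell_0)|\ge e^{-\al\ell_0}\big(|Z(t)|+0.45\,\al\ell_0\big)>|Z(t)|.
\]
By induction $|Z|\ge0.4$ at the times $t_1+j\ell_0\le T''$, and therefore $|Z|\ge0.39$ on $[t_1,T'']$.

As $z=(\tilde x-\bar x)\varphi$ and $|x^*-\bar x|\le\ep^2$, this bounds $|x(t)-x^*|$ below by a constant of order $\ep$.
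By \eqref{eqfollow} and \eqref{eqrot}, $d$ takes both signs on every subinterval of length $\ell_0$. By \eqref{eqy}, $y$ varies there by at least $0.4\Lambda$.
On the other hand, if $x_H$ varies by less than $c$ on $[t,t+\ell]$, then $y$ varies on $[t,t+\ell_0]$ by at most
$C(c+\ep^2+e^{-\al(\ell-\ell_0)})$. This is impossible for small $c$ and large $\ell$, and (ii) follows.

\section{Proof of Theorem \ref{thchaos}}

Take $L=2$, $p=1$, $\bar u=(0,1)$, $\la=b=v_1=1$, $w^2=r$ and $w^1=r-\ka$, so that $K_1=1$ and $K_2=1+\ka$.
We shall choose $r$ large, then $\ka$ and the intervals $I_0,I_1$, then $\theta$ in \eqref{eqomega} small, and finally $s$.

\emph{Step 1. The kernel.} Let $c_1(t)$, $c_2(t)$ and $Y(t)$ be the entries of $\e\exp(t\bar A)$ at $C_1$, $C_2$ and $R$, and put $X=c_1+c_2$. Then
\[
F=X+Y,\qquad B=X+\ka c_2,\qquad\dot Y=X-rY.
\]
Solving the linear system gives the Laplace transforms
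\[
\hat c_1=\frac1{z+3},\qquad\hat c_2=\frac{(z+r)(z+1)-1}{(z+3)P(z)},\qquad\hat X=\frac{(z+r)(z+2)^2}{(z+3)P(z)},
\]
where $P(z)=(z+1)^3+r(z^2+3z+3)$. As $r\to\infty$, one root of $P$ is $-r+o(1)$. The other two are $\zeta$ and $\bar\zeta$, where now
\[
\zeta=-\al+i\Omega\to(-3+i\sqrt3)/2.
\]
In particular $|\hat c_2(iy)|\le C/(1+y^2)$ uniformly in large $r$.

The function $J$ is smooth except at $0$, where $J'(0+)=\int_0^\infty B\dot F$ and $J'(0-)=J'(0+)+1$. Let $\nu$ be the mean of these two numbers.
Since $\int X\dot X=-1/2$ and $\int X\dot Y=\int\dot Y^2$,
\begin{equation}
\label{eqnu}
\nu=\int_0^\infty\dot Y^2dt+\ka\int_0^\infty c_2\dot F\,dt.
\end{equation}
By Plancherel's formula the first integral equals
\[
\frac1{2\pi}\int\frac{y^2|\hat X(iy)|^2}{r^2+y^2}\,dy\sim\frac1{2r}.
\]
The second equals $-3\hat c_2(3)+\int c_2\dot Y$, which tends to $-2/21$. So $\nu$ is a decreasing affine function of $\ka$, and it
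vanishes at $\ka_0\sim21/(4r)$.

Let $r\to\infty$ with $\ka=\ka_0$. The Fourier transform of $J$ is $\hat F(iy)\hat B(-iy)$. By dominated convergence, its difference from
$|\hat X_\infty(iy)|^2$ tends to zero in $L^1((1+|y|)dy)$, where $X_\infty$ is the limit of $X$. So $J$ and $J'$ converge uniformly to the
autocorrelation of $X_\infty$ and to its derivative. This autocorrelation has a strict global maximum at $0$, has one-sided slopes
$\pm1/2$ there, and vanishes at infinity. Hence there are $\rho_0,c>0$ such that, for large $r$ and $\ka$ near $\ka_0$, we have $J(0)>0$ and
\begin{equation}
\label{eqpeak}
\operatorname{sign}(t)J'(t)\le-\tfrac13\ \text{ for }0<|t|\le2\rho_0,\qquad J(t)\le J(0)-c\ \text{ for }|t|\ge\rho_0.
\end{equation}

\emph{Step 2. The tails.} As $t\to+\infty$ we have $J(\pm t)=\re(a_\pm e^{\zeta t})+O(e^{-2t})$, and this expansion may be differentiated. Here
\[
a_+=2\hat B(-\zeta)\Res_\zeta\hat F,\qquad a_-=2\hat F(-\zeta)\Res_\zeta\hat B\ne0.
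\]
Since $\Res_\zeta\hat c_2=\Res_\zeta\hat X$, for $\ka=\ka_0$ we get
\[
\frac{a_+}{a_-}=\frac{1+(r+\zeta)^{-1}}{1+(r-\zeta)^{-1}}\Big(1-\frac{\ka}{1+\ka}\,\frac{\hat c_1(-\zeta)}{\hat X(-\zeta)}\Big)
=1-\frac{135-3\sqrt3\,i}{169}\,\ka+o(\ka).
\]
Indeed, the first factor is $1+O(r^{-2})$, and $\hat c_1/\hat X$ tends to $(z^2+3z+3)/(z+2)^2$.

Put $f_\pm(t)=\re(a_\pm\zeta e^{\zeta t})$. Let $I=[t_*,t_*+\pi/\Omega]$ be an interval between consecutive zeros of $f_-$ on which $f_-\ge0$.
With $\phi=\Omega(t-t_*)$ and a number $E$ of exact order $e^{-\al t_*}$,
\[
f_-=Ee^{-\al\phi/\Omega}\sin\phi,\qquad f_+=Ee^{-\al\phi/\Omega}\im\big(e^{i\phi}a_+/a_-\big).
\]
We have $\max_If_-=M_0E$, where $M_0\to\frac12e^{-\pi\sqrt3/6}>1/5$ as $r\to\infty$. The oscillation of $f_+$ on $I$ is at most
\[
E\Big(M_0\re\frac{a_+}{a_-}+2\Big|\im\frac{a_+}{a_-}\Big|\Big)=E\Big(M_0-\frac{135M_0-6\sqrt3}{169}\,\ka+o(\ka)\Big).
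\]
Since $135/5>6\sqrt3$, we can fix $r$ so large that this is at most $(M_0-5\eta_0)E$, with $\eta_0>0$ independent of $t_*$.

Now take $t_*$ large, so that $E$ is small. By changing $\ka$ by $O(E)$ we can give $\nu$ any prescribed value of size $O(E)$, while $f_\pm$ change on $I$
only by $O(E^2)$. So we can arrange that $\nu=O(E)$ and
\begin{equation}
\label{eqcover}
2\eta_0E\le f_++\nu\le(M_0-2\eta_0)E\quad\text{on } I.
\end{equation}
Let $I_0,I_1\subset I$ be the two disjoint intervals, one on each side of the maximum of $f_-$, on which $f_-$ runs between $\eta_0E$ and $(M_0-\eta_0)E$.

\emph{Step 3. The switching times.} Fix $\sigma$. Let $\bar m=\bar x\1_1$ and $a_*=1/J(0)$. Consider the parameters
\[
\Delta_j\in I_{\sigma_j},\qquad a_j\in[a_*-C_0E,\,a_*+C_0E]\qquad(j\in\Z),
\]
where $C_0$ is a large constant. Put $t_0=0$, $t_{j+1}=t_j+\Delta_j$ and $t_j'=t_j+\theta a_j/\bar m$. Let $u_1$ be the indicator of
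$\bigcup_j[t_j,t'_j]$, and take the response to $(u_1,1)$.

For small $s$ we have $x=\bar x+O(\theta)$, so $U=(\bar m+O(\theta))u_1$. Equation \eqref{eqdline} then gives $d=O(\theta)$.
Its integral term is $O(\theta^2)$, and so is the derivative of that term, because $N(0)=0$. Thus
\begin{equation}
\label{eqpulse}
d=-\theta+\bar m\,J*u_1+O(\theta^2),\qquad\dot d=\bar m\,J'*u_1+O(\theta^2).
\end{equation}
The two neighbors of a given pulse contribute $O(\theta E)$ to these convolutions, and all other pulses together contribute $O(\theta E^2)$. Hence
\begin{align*}
\frac{d(t_j)}\theta&=-1+J(0)a_j+O(E)+O(\theta),\\
\frac{d(t'_j)-d(t_j)}{\theta(t_j'-t_j)}&=\nu a_j+\sum_{l\ne j}J'(t_j-t_l)a_l+O(\theta)\\
&=a_*\big[\nu+f_+(\Delta_{j-1})-f_-(\Delta_j)\big]+o(E)+O(\theta).
\end{align*}
The constant in $O(E)$ does not depend on $C_0$ as long as $C_0E\le a_*/2$. Choose $C_0$ large, then $E$ small, then $\theta$ small.
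The first expression then has opposite signs at the two extreme values of $a_j$. By \eqref{eqcover}, the second has opposite
signs at the two ends of $I_{\sigma_j}$. These signs do not depend on the other parameters, and both expressions are continuous in the product topology.
The Poincar\'e--Miranda theorem gives parameters for which $d(t_j)=d(t_j')=0$ for all $j$.

\emph{Step 4. Optimality.} It remains to check the sign of $d$. The jump of $J'$ at $0$ is $-1$, and $\dot d$ has mean zero on each pulse.
So \eqref{eqpulse} gives
\[
\dot d(t)=\bar m\Big(\frac{t_j+t_j'}2-t\Big)+O(\theta^2)\qquad(t_j\le t\le t_j').
\]
Since $t_j'-t_j$ is of exact order $\theta$, it follows that $d>0$ on $(t_j,t_j')$.
By \eqref{eqpeak} and \eqref{eqpulse}, $d$ is strictly increasing on $[t_j-\rho_0,t_j]$ and strictly decreasing on $[t_j',t_j'+\rho_0]$,
so it is negative inside these intervals. At all other times $d/\theta\le-1+a_*(J(0)-c)+O(E)+O(\theta)<0$.
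Thus \eqref{eqopt} holds, and the response is an eternal solution. It stays within $O(\theta)$ of the stationary solution
found in Section \ref{secweak}.

\section{Proof of Theorem \ref{thcycle}}

Take $L=2$, $p=1$, $\bar u=(0,1)$, $\la=\la_0$, $r=r_0$ and $\omega=\frac12\1_{C_1}$. Let $v_1=b^2$, $w^2=r$ and $w^1=r-\ka b$,
so that $K_1=1$ and $K_2=1+\ka/b$. The number $\ka>0$ is chosen below, and then $b$ is taken small.

Let $u_1$ be $T$-periodic, equal to $1$ on $[0,\vartheta T)$ and to $0$ on $[\vartheta T,T)$, where $(T,\vartheta)$ ranges over a compact
rectangle. Write $\oint$ for the integral over a period. We first study the periodic solution of \eqref{eqlim} without the terms $O(s)$.
Let $\xi$ and, for $a>0$, $\xi_a$ be the periodic solutions of
\[
\dot\xi=\la(u_1-\xi),\qquad\dot\xi_a=\xi-a\xi_a.
\]

\emph{Step 1. The distribution.} The kinetic equations give $x_R=O(b)$, $x_{H_2}=O(b^2)$, $x_{C_2}=O(b)$ and $\dot x_{C_2}=O(b^2)$.
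So $m_1=1+O(b)$ and
\[
x_C=\xi+O(b),\qquad\dot x_R=b\dot\xi_r+O(b^2),\qquad\dot x_{H_2}=-b^2\dot\xi_\la+O(b^3).
\]
The function $\dot m_2=b^2m_1-bx_{C_2}$ has mean zero and oscillation $O(b^3)$. Therefore $\dot x_{C_2}=b^2\dot\xi_\la+O(b^3)$.

\emph{Step 2. The switching function.} Put $d_2=\gamma(C_2)-\gamma(H_2)$ and $V=\gamma(C_2)-\gamma(R)$. Then
\begin{align*}
-\dot d&=\tfrac12-x_H-\la d+b^2(d_2-d)-b(\gamma(C_1)-\gamma(R)),\\
-\dot d_2&=-K_2x_H-\la d_2-bV,\\
-\dot V&=-K_2x_H-bV-r(\gamma(H_1)-\gamma(R)).
\end{align*}
Let $S=\sup_t\spn\gamma$, and let $S_1$ be the same quantity for the restriction of $\gamma$ to $\{R,H_1,C_1\}$.
Lemma \ref{lemmix} for one level gives $S_1\le C(1+b^2S)$, with $C$ independent of $b$. The last two equations give $|d_2|\le C(b^{-1}+bS)$ and
$|V|\le C(b^{-2}+b^{-1}S_1)$. So $S\le C(b^{-2}+bS)$, whence $S=O(b^{-2})$, $S_1=O(1)$ and $d_2=O(b^{-1})$.
The first equation becomes $-\dot d=\xi-\frac12-\la d+O(b)$. Thus $d$ and $\dot d$ are within $O(b)$ of $d_0$ and $\dot d_0$, where
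\[
d_0(t)=\int_0^{\vartheta T}W(t-\tau)\,d\tau-\frac1{2\la},\qquad W(t)=\frac12\sum_{j\in\Z}e^{-\la|t+jT|}.
\]
The function $W$ decreases strictly with the distance from $t$ to $T\Z$. So $d_0$ is even about $\vartheta T/2$ and has negative derivative during the
following open half-period. Also, $d_0(0)=d_0(\vartheta T)$ has the sign of $\vartheta-\frac12$.
Consequently, any periodic function that is close enough to $d_0$ together with its derivative, and that vanishes at $0$ and $\vartheta T$, is
positive on $(0,\vartheta T)$ and negative on $(\vartheta T,T)$. It therefore suffices to find a common zero of
\[
\Psi_1=\la\big[m_1(0)d(0)-m_1(\vartheta T)d(\vartheta T)\big],\qquad\Psi_2=d(0)+d(\vartheta T).
\]

\emph{Step 3. The balance over a period.} The scalar $\dot x\gamma$ is periodic. Between the switches its derivative is
$-\dot x(\omega-x_Hk)$, and its two jumps add up to $\Psi_1$. Hence
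\[
\Psi_1=\oint\dot x(\omega-x_Hk)=\oint(x_C+x_R)\Big(\dot x_C+\frac\ka b\dot x_{C_2}\Big)
=-\oint x_C\dot x_R+\frac\ka b\oint(x_C+x_R)\dot x_{C_2}.
\]
Put $\mathcal E_a=\oint\xi\dot\xi_a=\oint\dot\xi_a^2$. By Step 1,
\begin{equation}
\label{eqmel}
\Psi_1=b\,(\ka\mathcal E_\la-\mathcal E_r)+O(b^2).
\end{equation}
For $\vartheta=1/2$, with $y_j=2\pi j/T$,
\[
\mathcal E_a=T\sum_{j\ \mathrm{odd}}\frac1{\pi^2j^2}\,\frac{\la^2y_j^2}{(\la^2+y_j^2)(a^2+y_j^2)}.
\]
So the ratio $\mathcal E_r/\mathcal E_\la$ is analytic in $T>0$ and tends to $1$ as $T\to0$. It never equals $1$, because $r\ne\la$.
Hence it is constant on no interval. Choose $T_1<T_2$, both large, at which it takes different values, and choose $\ka$ strictly between these values.

Consider the rectangle $[T_1,T_2]\times[\frac12-\eta_1,\frac12+\eta_1]$, with $\eta_1$ small and then $b$ small.
The function $\Psi_1$ has opposite signs on the sides $T=T_1$ and $T=T_2$, and $\Psi_2$ has opposite signs on the other two sides.
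By Lemmas \ref{lemmix} and \ref{lemred}, in a game from $\mathcal P_s$ the response to $(u_1,1)$ has $x$, $d$ and $\dot d$ within $O(s)$ of the functions just studied.
So for small $s$ the same sign conditions hold for the response, and the Poincar\'e--Miranda theorem gives a common zero of $\Psi_1$ and $\Psi_2$.
By Step 2, the corresponding response is a periodic solution.

Finally, $x_C=\xi+O(b)+O(s)$, while $\max\xi\ge1-e^{-\la\vartheta T}$ and $\min\xi\le e^{-\la(1-\vartheta)T}$.
For large $T_1$ and small $b$ and $s$, this gives the required amplitude.

\end{document}
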